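# Which Exogeneity Assumptions Have an Average Value Characterization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile independence is equivalent to a set of constraints on average values of the latent propensity score, and these constraints exclude monotonic selection. Which other exogeneity assumptions can be described in this way? We answer this question for all assumptions that are invariant to increasing transformations of the outcome. Such an assumption has a weighted average value characterization at two different treatment shares if and only if it combines three kinds of restrictions: quantile independence, symmetry between quantile ranges, and mean restrictions on ranks. No regularity beyond integrability is imposed on the weights. It follows that every such assumption either excludes monotonic selection or is vacuous. We also give sharp limits on the identifying power of these assumptions, and we classify them for multi-valued treatments, where the mean restrictions disappear.

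## 1 Introduction

Researchers who doubt that treatment is independent of a potential outcome can choose from a long list of weaker assumptions. The lists in Manski (1988) and Powell (1994) include mean independence, quantile independence, and conditional symmetry. Two criteria have been proposed for making this choice. Imbens (2004) objects to assumptions that depend on the scale on which the outcome is measured. Masten and Poirier (2022) ask what kind of selection on unobservables an assumption allows.

The main theorem of Masten and Poirier (2022) applies the second criterion to quantile independence. It shows that this assumption holds exactly when the latent propensity score averages to the treatment share over certain intervals. Hence a monotonic score must be constant. They reach the same conclusion for mean independence, using a weighted average. Their earlier paper (Masten and Poirier 2018) suggests analyzing other assumptions one at a time in the same way. This leaves open how far the characterization extends, and whether some scale-free assumption of the same form allows monotonic selection.

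In this paper we settle both questions. In section 2 we define *ordinal* assumptions, which are those that meet Imbens' criterion, and we define average value characterizations in general. In section 3 we find every ordinal assumption that has such a characterization at two or more treatment shares, together with the latent propensity scores it allows. This extends the theorem of Masten and Poirier to a strictly larger class, and proves that the class cannot be enlarged. It also shows that all non-vacuous assumptions in the class exclude monotonic selection. In section 4 we derive the consequences for identification. Appendix A covers multi-valued treatments, and appendix B contains all proofs.

The difficult part is the converse, which starts from an arbitrary family of integrable weights. To our knowledge it has no precedent, but several results are related. Chambers (2009) uses invariance to increasing transformations to axiomatize a single quantile among real-valued functionals. Our assumptions can involve infinitely many restrictions, and need not equate any functional across groups. Brunner, Konietschke, Bathke, and Pauly (2018) show that comparisons of mean ranks among three or more groups depend on group sizes. This phenomenon underlies our result for multi-valued treatments. Masten, Poirier, and Ren (2025) study a general class of *inequality* restrictions on latent propensity scores, whereas we study equalities. Finally, one step of our proof borrows the idea of recovering functions from vector fields through Wronskians, which comes from Razmyslov's work on Lie algebras (see Razmyslov 1985).

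## 2 Ordinal Exogeneity Assumptions

Let $X\in\{0,1\}$ be a treatment. Let $U$ be a scalar structural unobservable, such as the potential outcome $Y_0$. Everything below can be read conditional on covariates. Fix an open interval $\mathcal J\subseteq\mathbb R$, and let $\mathcal F$ be the set of cdfs that map $\mathcal J$ continuously and strictly increasingly onto $(0,1)$. Let $F_x$ be the cdf of $U$ given $X=x$. We maintain the continuity, support, and overlap conditions of Masten and Poirier (2022).

**Assumption A1.** $F_0,F_1\in\mathcal F$, and the treatment share $\pi=\mathbb P(X=1)$ lies in $(0,1)$.

Let $F=\pi F_1+(1-\pi)F_0$ be the marginal cdf of $U$ and let $R=F(U)$ be its rank. We write the latent propensity score as a function of the rank:
$$p(u)=\mathbb P(X=1\mid R=u).$$

**Definition 1.** An *exogeneity assumption* is a set $\mathcal E\subseteq\mathcal F\times\mathcal F$. It *holds* if $(F_0,F_1)\in\mathcal E$. It is *vacuous* if $\mathcal E=\mathcal F\times\mathcal F$. It is *ordinal* if $(F_0,F_1)\in\mathcal E$ implies $(F_0\circ\varphi,F_1\circ\varphi)\in\mathcal E$ for every increasing homeomorphism $\varphi$ of $\mathcal J$.

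Equivalently, an assumption is ordinal if it depends only on
$$h=F_1\circ F_0^{-1},$$
which we view as an increasing homeomorphism of $[0,1]$. Independence is ordinal. So is quantile independence at $\tau$, which says that $h(\tau)=\tau$. Mean independence of $U$ is not.

**Definition 2.** Say $\mathcal E$ has an *average value characterization at share $\pi$* if, for some marginal $F\in\mathcal F$, there is a set of weights $\mathcal W\subseteq L^1(0,1)$ with the following property. Among distributions that satisfy A1 and have this marginal and share, $\mathcal E$ holds if and only if
$$\mathbb E[w(R)\,p(R)]=\pi\,\mathbb E[w(R)]\qquad\text{for all }w\in\mathcal W.\tag{1}$$

The set $\mathcal W$ can be infinite, and it can depend on $\pi$ and $F$ in any way. The pair $(p,\pi)$ determines $h$. So for an ordinal assumption, weights that work for one marginal work for all marginals.

## 3 Characterizing Ordinal Exogeneity Assumptions

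### 3.1 A Class of Quantile, Symmetry, and Mean Restrictions

Let $\mathcal T\subseteq[0,1]$ be a closed set containing $0$ and $1$. We call the components of $[0,1]\setminus\mathcal T$ *gaps*. For a gap $I$ of length $|I|$, let
$$m_I=\frac1{|I|^2}\int_I\big(h(u)-u\big)\,du.$$

**Definition 3.** Let $\mathcal A$ be a collection of affine bijections between gaps. Let $\mathcal C$ be a collection of absolutely summable sequences $(c_I)$ indexed by the gaps. Say $U$ is *$(\mathcal T,\mathcal A,\mathcal C)$-independent* of $X$ if:

- **(Q)** $h(\tau)=\tau$ for all $\tau\in\mathcal T$.
- **(S)** $h\circ A=A\circ h$ on $I$, for all $A:I\to J$ in $\mathcal A$.
- **(M)** $\sum_I c_Im_I=0$ for all $(c_I)\in\mathcal C$.

Condition (Q) is quantile independence at the levels in $\mathcal T$.

Condition (S) is a symmetry restriction. For example, let $\mathcal T=\{0,\frac12,1\}$ and $A(u)=1-u$. Then (Q) and (S) say that some increasing transformation of $U$ is symmetric about the same point in both treatment groups.

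Condition (M) restricts mean ranks, since under (Q)
$$|I|\,m_I=\mathbb E(R\mid X=0,R\in I)-\mathbb E(R\mid X=1,R\in I).$$
When $\mathcal T=\{0,1\}$, the restriction $m_{(0,1)}=0$ says that $R$ is mean independent of $X$. Equivalently, a random treated unit has a larger $U$ than a random untreated unit with probability $\frac12$, the comparison studied by Mann and Whitney (1947).

Our main result shows that there are no other possibilities.

**Theorem 1** (Complete average value characterization). *Let $\mathcal E$ be an ordinal exogeneity assumption. The following are equivalent.*

1. *$\mathcal E$ has an average value characterization at two different shares.*
2. *$\mathcal E$ has an average value characterization at every share, with the same weights.*
3. *$\mathcal E$ is $(\mathcal T,\mathcal A,\mathcal C)$-independence for some $(\mathcal T,\mathcal A,\mathcal C)$.*

*Moreover, under A1, $(\mathcal T,\mathcal A,\mathcal C)$-independence holds if and only if*
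$$\mathbb E\big(p(R)\mid R\in(t_1,t_2)\big)=\pi\quad\text{for all }t_1<t_2\text{ in }\mathcal T,\tag{2}$$
$$p(Au)=p(u)\quad\text{for almost all }u\in I,\text{ for all }A:I\to J\text{ in }\mathcal A,\tag{3}$$
$$\sum_I\frac{c_I}{|I|}\operatorname{cov}\big(R,p(R)\mid R\in I\big)=0\quad\text{for all }(c_I)\in\mathcal C.\tag{4}$$

With $\mathcal A=\mathcal C=\emptyset$, the last statement is theorem 1 of Masten and Poirier (2022), written in ranks.

The use of two shares is mild, since exogeneity is usually imposed in several covariate cells with different propensity scores. If $\mathcal E$ is unchanged by swapping the two groups, then a characterization at $\pi$ gives one at $1-\pi$. In that case a single share other than $\frac12$ suffices.

The classification is especially simple when there are finitely many weights.

**Corollary 1.** *Suppose $\mathcal E$ is ordinal and satisfies condition 1 of theorem 1, with finitely many weights at one of the two shares. Then $\mathcal E$ is $(\mathcal T,\emptyset,\mathcal C)$-independence for a finite set $\mathcal T$. If there is only one weight, then $\mathcal E$ is vacuous, or quantile independence at a single level, or mean independence of $R$ from $X$.*

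### 3.2 Monotonic Selection

Corollary 1 of Masten and Poirier (2022) shows that quantile independence excludes monotonic selection. The next result shows that no other choice of weights avoids this.

**Corollary 2.** *Suppose $\mathcal E$ is ordinal, is not vacuous, and has an average value characterization at two different shares. Suppose A1 and $\mathcal E$ hold. Then $F_1(y)=F_0(y)$ for some $y\in\mathcal J$. In particular, if $p$ is weakly monotonic then it is constant on $(0,1)$, and $U$ is independent of $X$.*

For example, let $X$ indicate college completion and let $U$ be earnings without college. Suppose an assumption of this form admits even one distribution in which completion becomes more likely as $U$ rises. Then it admits every distribution.

### 3.3 Discussion

None of the three main hypotheses of theorem 1 and corollary 2 can be dropped.

*Two shares.* Fix a share $\pi^*$ and $0<t_1<t_2<1$. Let $\mathcal E$ consist of the pairs whose score, computed at share $\pi^*$, equals $\pi^*$ almost everywhere on $[t_1,t_2]$. This assumption is ordinal and has an average value characterization at $\pi^*$. For small $c>0$, it allows the increasing score that equals $\pi^*-c/t_1$ below $t_1$ and $\pi^*+c/(1-t_2)$ above $t_2$.

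*Ordinality.* Require instead that $F_1-F_0$ be constant on a fixed nondegenerate compact interval $\mathcal U\subset\mathcal J$. At every share and marginal, this says that $p=\pi$ almost everywhere on $F(\mathcal U)$, which has the form (1). It allows the same increasing scores, but it is not ordinal.

*Equalities.* The bounds $\Lambda^{-1}\le dF_1/dF_0\le\Lambda$ of Tan (2006) are ordinal. At every share they are equivalent to linear inequalities in $p$. They allow monotonic selection whenever $\Lambda>1$.

The first two examples are the two readings of Masten and Poirier's $\mathcal U$-independence, which was designed to allow monotonic selection. The first depends on the treatment share, and the second depends on the outcome scale. By corollary 2, every non-vacuous assumption of the form (1) that allows monotonic selection has one of these two features.

## 4 The Identifying Power of Ordinal Assumptions

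Let $U=Y_0$, and suppose the distribution of $X$ and $Y=XY_1+(1-X)Y_0$ is known. The only unknown term in the quantile treatment effect for the treated,
$$\text{QTT}(q)=Q_{Y\mid X}(q\mid1)-Q_{Y_0\mid X}(q\mid1),$$
is the second one. Theorem 1 lets us bound its identified set over the whole class of assumptions.

**Corollary 3.** *Let $\mathcal E$ be ordinal and satisfy condition 1 of theorem 1. Maintain A1 and $\mathcal E$. Let $\mathcal T$ consist of $0$, $1$, and the levels at which $\mathcal E$ implies quantile independence. Let $q=t_1+\theta(t_2-t_1)$ lie in a gap $I=(t_1,t_2)$. Then the identified set for $Q_{Y_0\mid X}(q\mid1)$ is $\{Q_{Y\mid X}(t_1+z(t_2-t_1)\mid0):z\in\mathcal Z\}$, where*
$$\left(\max\Big\{0,1-\frac1{2\theta}\Big\},\ \min\Big\{1,\frac1{2(1-\theta)}\Big\}\right)\subseteq\mathcal Z\subseteq(0,1).$$
*The outer set is attained by (Q) alone. The inner set is attained by (Q) together with $m_I=0$.*

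Thus an assumption in this class point identifies $\text{QTT}(q)$ if and only if it implies quantile independence at $q$. At the midpoint of a gap the two sets coincide. There, no symmetry or mean restriction improves on the bounds obtained from (Q).

## 5 Conclusion

We found all ordinal exogeneity assumptions that can be described by average value constraints at more than one treatment share. They are built from rank versions of three familiar assumptions, and none of them allows monotonic selection unless it is vacuous. Researchers who want to allow for such selection must therefore let the assumption depend on the outcome scale or the treatment share, or use restrictions that are not of the form (1). Our classification does not cover scale-dependent assumptions, such as mean independence in levels, or discrete outcomes.

## References

Brunner, E., F. Konietschke, A. C. Bathke, and M. Pauly (2018): "Ranks and Pseudo-Ranks: Paradoxical Results of Rank Tests," arXiv:1802.05650.

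Chambers, C. P. (2009): "An Axiomatization of Quantiles on the Domain of Distribution Functions," *Mathematical Finance*, 19, 335–342.

Imbens, G. W. (2004): "Nonparametric Estimation of Average Treatment Effects under Exogeneity: A Review," *Review of Economics and Statistics*, 86, 4–29.

Mann, H. B. and D. R. Whitney (1947): "On a Test of Whether One of Two Random Variables Is Stochastically Larger than the Other," *Annals of Mathematical Statistics*, 18, 50–60.

Manski, C. F. (1988): "Identification of Binary Response Models," *Journal of the American Statistical Association*, 83, 729–738.

Masten, M. A. and A. Poirier (2018): "Interpreting Quantile Independence," arXiv:1804.10957.

Masten, M. A. and A. Poirier (2022): "Choosing Exogeneity Assumptions in Potential Outcome Models," arXiv:2205.02288.

Masten, M. A., A. Poirier, and M. Ren (2025): "A General Approach to Relaxing Unconfoundedness," arXiv:2501.15400.

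Powell, J. L. (1994): "Estimation of Semiparametric Models," *Handbook of Econometrics*, 4, 2443–2521.

Razmyslov, Yu. P. (1985): "Simple Lie Algebras Satisfying the Standard Lie Identity of Degree 5," *Izv. Akad. Nauk SSSR Ser. Mat.*, 49, 592–634.

Tan, Z. (2006): "A Distributional Approach for Causal Inference Using Propensity Scores," *Journal of the American Statistical Association*, 101, 1619–1637.

## Appendix A. Ordinal Assumptions with Non-Binary Treatments

Let $X\in\{0,\dots,L\}$ with $L\ge2$. Let $\pi_x=\mathbb P(X=x)>0$ and $p_x(u)=\mathbb P(X=x\mid R=u)$. An exogeneity assumption is now a set $\mathcal E\subseteq\mathcal F^{L+1}$, and ordinality is defined as before. We extend definition 2 by replacing (1) with
$$\mathbb E[w(R)\,p_x(R)]=\pi_x\,\mathbb E[w(R)]\qquad\text{for all }x\text{ and all }w\in\mathcal W.$$
This is the form of theorem 3 of Masten and Poirier (2022). The weights are common to all treatment values, but they may depend on the share vector.

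**Theorem 2** (Complete average value characterization). *An ordinal $\mathcal E\subseteq\mathcal F^{L+1}$ has an average value characterization at every share vector if and only if, for some $(\mathcal T,\mathcal A)$, it states that (Q) and (S) hold for every pair $(F_x,F_{x'})$. In that case $\mathcal E$ holds if and only if each $(p_x,\pi_x)$ satisfies (2) and (3).*

So with three or more treatment values, every non-vacuous assumption of this kind implies quantile independence at some level.

## Appendix B. Proofs

### B.1 Preliminaries

Let $\mathcal L$ be the space of Lipschitz functions on $[0,1]$ that vanish at $0$ and $1$. Let $\|v\|$ denote the Lipschitz constant of $v$. For $\mathcal W\subseteq L^1(0,1)$, let
$$V(\mathcal W)=\Big\{v\in\mathcal L:\int_0^1wv'=0\text{ for all }w\in\mathcal W\Big\}.$$
We repeatedly use the following closure property.

**(C)** *If $v_n\in V(\mathcal W)$, $\sup_n\|v_n\|<\infty$, and $v_n\to v$ pointwise, then $v\in V(\mathcal W)$.*

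Indeed, $\int wv_n'\to\int wv'$ for step functions $w$, and hence for all $w\in L^1$. By taking Riemann sums, (C) also covers averages of a norm-bounded, pointwise continuous family against a continuous compactly supported density.

For $\|v\|\le\frac12$, define
$$\iota(v)=(\mathrm{id}+v)^{-1}-\mathrm{id}=-v\circ(\mathrm{id}+v)^{-1}.$$
If $y=u+v(u)$, then $|v(y)-v(u)|\le\|v\|\,|v(u)|$, and so $|v(u)|\le2|v(y)|$. Hence
$$\|\iota(v)\|\le2\|v\|\qquad\text{and}\qquad|\iota(v)+v|\le2\|v\|\,|v|\ \text{ pointwise}.\tag{5}$$
Finally, for an interval $I$, let $\mu_I(v)=|I|^{-2}\int_Iv$.

**Lemma 1.** *Suppose A1 holds. Let $v=(F_1-F_0)\circ F^{-1}$.*

1. *$v\in\mathcal L$ and $p=\pi+\pi(1-\pi)v'$. Thus (1) is equivalent to $v\in V(\mathcal W)$. For given $(F,\pi)$, every $v\in\mathcal L$ with $\|v\|<1$ arises from some pair $(F_0,F_1)$.*
2. *If the pair is held fixed and the share is changed to $\pi+d$, then $v$ becomes $v\circ(\mathrm{id}+dv)^{-1}$.*
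3. *Condition (Q), equation (2), and $v|_{\mathcal T}=0$ are equivalent.*
4. *Suppose (Q) holds. For an affine bijection $A:I\to J$ between gaps with slope $\lambda$, condition (S), equation (3), and $v\circ A=\lambda v$ on $I$ are equivalent. Also,*
$$m_I=\mu_I(v)=-\frac{\operatorname{cov}(R,p(R)\mid R\in I)}{\pi(1-\pi)|I|}.$$

*Proof of lemma 1.* Let $H_x=F_x\circ F^{-1}$, the cdf of $R$ given $X=x$. These functions are increasing and satisfy $\pi H_1+(1-\pi)H_0=\mathrm{id}$. So they are Lipschitz, and
$$H_0=\mathrm{id}-\pi v,\qquad H_1=\mathrm{id}+(1-\pi)v,\qquad p=\pi H_1'.$$
When $\|v\|<1$, the first two formulas define increasing homeomorphisms. This proves part 1. The marginal at share $\pi+d$ is $(\mathrm{id}+dv)\circ F$, which proves part 2.

The graph of $h$ is $\{(H_0(u),H_1(u)):u\in[0,1]\}$, and $u$ is the $(1-\pi,\pi)$-weighted average of the two coordinates. So $(\tau,\tau)$ lies on the graph if and only if $v(\tau)=0$. Integrating the formula for $p$ completes part 3.

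Likewise, for $u\in I$, the point
$$\big(AH_0(u),AH_1(u)\big)=\big(Au-\pi\lambda v(u),\ Au+(1-\pi)\lambda v(u)\big)$$
lies on the graph if and only if $v(Au)=\lambda v(u)$. Both sides of this equation vanish at the endpoints of $I$. So it holds on $I$ if and only if $v'\circ A=v'$ almost everywhere, which is (3). Finally, let $u_I$ be the midpoint of $I$. Then
$$\int_I(h-\mathrm{id})=\int_Iv\,dH_0=\int_Iv\,(1-\pi v')=\int_Iv=-\int_I(u-u_I)v'(u)\,du.\qquad\square$$

### B.2 Spaces Closed under Inversion

In this subsection $x$ and $y$ denote points of $[0,1]$. Let $V=V(\mathcal W)$. Let $\mathcal T$ be the set of common zeros of $V$, and let $O=[0,1]\setminus\mathcal T$.

Call an affine bijection $A:I\to J$ between gaps, with slope $\lambda$, a *link* if $v\circ A=\lambda v$ on $I$ for all $v\in V$. Inverses and compositions of links are links, so the gaps fall into *classes* of linked gaps. The reflection of a gap onto itself is not a link, since its midpoint would then be a common zero. Hence there is at most one link from one gap to another. Define
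$$V_1=\{v\in\mathcal L:v|_{\mathcal T}=0,\ v\circ A=\lambda v\text{ for every link }A\},$$
$$V_0=\{v\in V_1:\mu_I(v)=0\text{ for every gap }I\}.$$
Clearly $V\subseteq V_1$. The following result is the core of the paper.

**Proposition 1.** *Suppose there is a $\delta\in(0,\frac14]$ such that $\iota(v)\in V$ whenever $v\in V$ and $\|v\|\le\delta$. Then $V_0\subseteq V$.*

*Proof of proposition 1.* We may assume $O\neq\emptyset$. Parts 1 and 2 construct smooth elements of $V$. Parts 3–6 construct an algebra of multipliers that separates any two points not related by a link. Part 7 uses this algebra to build all of $V_0$.

**Part 1.** *There are $a_0,b_0\in V$ of norm at most $\frac12$ with no common zero in $O$, such that any affine bijection between gaps satisfying $a_0\circ A=\lambda a_0$ is a link.*

Let $(v_i)_{i\ge1}$ be dense, in the uniform norm, in $\{v\in V:\|v\|\le1\}$. Let $a_0$ and $b_0$ be independent copies of $\sum_i2^{-i-1}Z_iv_i$, where the $Z_i$ are iid uniform on $[-1,1]$. Both lie in $V$ by (C).

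There are countably many affine bijections between gaps. If $A$ is not a link, then $v_i(Ax)\ne\lambda v_i(x)$ for some $i$ and $x$. So $a_0(Ax)-\lambda a_0(x)$ has a density, and is almost surely nonzero.

Next, $a_0(x)$ has a density bounded by $\inf_i2^i/|v_i(x)|$. On a compact set $K\subset O$, this is at most a constant $C_K$. Choose at most $n+1$ points of $K$ such that every point of $K$ is within $1/n$ of one of them. If $a_0$ and $b_0$ have a common zero in $K$, then both are at most $1/n$ in absolute value at one of these points. This event has probability at most $(n+1)(2C_K/n)^2$, which tends to zero. Since $O$ is a countable union of compact sets, almost every draw has the required properties. Fix such a draw.

**Part 2.** *Smooth elements.* Let $\rho=(a_0^2+b_0^2)^{1/2}$. This function is 1-Lipschitz, positive on $O$, and zero on $\mathcal T$.

For an integer $m$, let $S^m$ be the space of functions that vanish on $\mathcal T$, are smooth on $O$, and satisfy $|f^{(k)}|\le C_k\rho^{m-k}$ on $O$ for every $k\ge0$. Derivatives are taken on $O$ and extended by zero. A family is *bounded in $S^m$* if the constants $C_k$ can be chosen uniformly. We have $S^mS^n\subseteq S^{m+n}$, and differentiation maps $S^m$ into $S^{m-1}$. Since $\rho\le\operatorname{dist}(\cdot,\mathcal T)$, bounded subsets of $S^1$ are bounded subsets of $\mathcal L$. Let $V_\infty=V\cap S^1$.

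For $z\in\mathbb R^2$, let $\xi_z=z_1a_0+z_2b_0$. Then $\|\xi_z\|\le|z|$ and $|\xi_z|\le|z|\rho$. Let $0<\varepsilon\le\delta/2$. Let $\chi$ be a smooth probability density supported in the disc of radius $\varepsilon^2$ around $(-\varepsilon,0)$. Define
$$\bar a=\varepsilon^{-1}\int\iota(\xi_z)\chi(z)\,dz.$$
Then $\bar a\in V$ by (C), and $|\bar a-a_0|\le9\varepsilon\rho$ by (5).

We show that $\bar a\in S^1$. The function $\mathrm{id}+\varepsilon\bar a$ is the cdf of $N+\xi_Z(N)$, where $N\sim\text{Unif}[0,1]$ and $Z\sim\chi$ are independent. This variable lies in $O$ exactly when $N$ does. For $u\in O$, let $\chi_u$ be the density of the projection of $Z$ on the unit vector $(a_0(u),b_0(u))/\rho(u)$. Conditioning on $N$ gives, for $x\in O$,
$$1+\varepsilon\bar a'(x)=\int_O\frac1{\rho(u)}\,\chi_u\Big(\frac{x-u}{\rho(u)}\Big)\,du.$$
Each derivative of $\chi_u$ is bounded uniformly in $u$. The integrand vanishes unless $|x-u|\le\rho(u)/4$, and in that case $\frac45\rho(x)\le\rho(u)\le\frac43\rho(x)$. So the $k$th derivative of the right side is $O(\rho(x)^{-k})$. Thus $\bar a\in V_\infty$.

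Letting $\varepsilon\to0$ shows that $a_0$ is a pointwise limit of elements of $V_\infty$. Construct $\bar b$ from $b_0$ in the same way. Fix $\varepsilon$ small enough that $r=(\bar a^2+\bar b^2)^{1/2}$ satisfies $\rho/2\le r\le2\rho$. By the chain rule, $r\in S^1$ and $1/r\in S^{-1}$. In particular, $V_\infty$ has no common zero in $O$.

**Part 3.** *A group acting on $V_\infty$.* Call $a\in V_\infty$ *small* if $\|a\|<\delta$ and $\sup_O|a|/\rho<\frac12$. In that case $g=\mathrm{id}+a$ fixes $\mathcal T$ and is a diffeomorphism of each gap, with $\frac34\le g'\le\frac54$ and $\rho/2\le\rho\circ g\le3\rho/2$. By the chain rule, composition with $g$ or $g^{-1}$ preserves each $S^m$. The bounds are uniform when $a$ ranges over a bounded subset of $S^1$. In particular, $\iota(a)\in V_\infty$.

Let $a$ be small and let $v\in V_\infty$. For $s$ near zero, $a+sv$ is small. Writing $g_s=\mathrm{id}+a+sv$, we have on $O$
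$$\partial_s\,\iota(a+sv)=-(v/g_s')\circ g_s^{-1}.$$
These functions are bounded in $S^1$. So the difference quotients of $\iota(a+sv)$ at $s=0$ lie in $V$, are bounded in $\mathcal L$, and converge pointwise. By (C), $(v\circ g^{-1})(g^{-1})'\in V_\infty$.

Let $G$ be the group generated by the maps $\mathrm{id}+a$ for which both $a$ and $\iota(a)$ are small. Applying the last paragraph to $a$ and to $\iota(a)$ shows that
$$v\mapsto g^*v=(v\circ g)\,g'\quad\text{is a bijection of }V_\infty\text{ for every }g\in G.\tag{6}$$
By (5), for each $a\in V_\infty$ we have $\mathrm{id}+sa\in G$ for all $s$ near zero. So the orbits of $G$ in $O$ are open, and $G$ is transitive on each gap.

The $s$-derivative of $(\mathrm{id}+sa)^*v$ is bounded in $S^1$ near $s=0$, and equals $(av)'$ at $s=0$. By (C), $(av)'\in V_\infty$. Let $\mathcal P=\{f\in S^2:f'\in V\}$. We have shown that
$$V_\infty V_\infty\subseteq\mathcal P,\qquad\text{and}\qquad f\circ g\in\mathcal P\ \text{ for all }f\in\mathcal P,\ g\in G.\tag{7}$$

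**Part 4.** *The restriction of $V_\infty$ to any nonempty open interval in $O$ is infinite dimensional.*

Suppose this fails for an interval inside a gap $I$. Choose a nonempty open interval $J\subseteq I$ that minimizes the dimension. By (6), every $gJ$ with $g\in G$ also minimizes it. So an element of $V_\infty$ that vanishes on an open subinterval of $gJ$ vanishes on all of $gJ$. The intervals $gJ$ cover the connected set $I$. Therefore an element that vanishes on $J$ vanishes on $I$, and $V_\infty|_I$ is finite dimensional.

Choose $a\in V_\infty$ that is positive somewhere in $I$ and has $g=\mathrm{id}+a\in G$. Let $(x_0,x_1)\subseteq I$ be a component of $\{a>0\}$. Then $g^n(x)\to x_1$ for all $x\in(x_0,x_1)$. The functions $a_n=(g^n)^*a\in V_\infty$ all have the same $L^1(I)$ norm. Norms on a finite dimensional space are equivalent, so $|a_n|\le C$ on $I$ for all $n$. Hence
$$C(x-x_0)\ge\int_{x_0}^xa_n=\int_{x_0}^{g^n(x)}a\ \longrightarrow\ \int_{x_0}^{x_1}a>0.$$
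This is false for $x$ close to $x_0$.

**Part 5.** *An algebra of multipliers.* Define
$$\mathfrak g=\{\xi\in S^1:\xi V_\infty\subseteq\mathcal P\},\qquad B=\{\beta\in S^0:\beta\mathfrak g\subseteq\mathfrak g\}.$$
Then $B$ is an algebra of bounded functions on $O$ that contains the constants. By (7), $V_\infty\subseteq\mathfrak g$. The space $\mathfrak g$ is closed under the bracket $[\xi,\eta]=\xi\eta'-\xi'\eta$, because
$$[\xi,\eta]\,v=\xi(\eta v)'-\eta(\xi v)'.$$
For $g\in G$, the map $\xi\mapsto(\xi\circ g)/g'$ is a bijection of $\mathfrak g$. This follows from (6), (7), and the identity $\frac{\xi\circ g}{g'}\,g^*v=(\xi v)\circ g$. Consequently $\beta\circ g\in B$ for all $\beta\in B$ and $g\in G$.

For $a,b,c\in V_\infty$, let $\operatorname{Wr}(a,b,c)\in S^0$ be the determinant with rows $(a,b,c)$, $(a',b',c')$, and $(a'',b'',c'')$. For $\xi\in\mathfrak g$ and $e=[b,c]$,
$$[a,[e,\xi]]=ae\,\xi''-a'e\,\xi'+(a'e'-ae'')\,\xi.$$
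Sum over cyclic permutations of $(a,b,c)$. The sums of $ae$ and of $a'e$ are determinants with a repeated row. The sum of $a'e'$ is $-\operatorname{Wr}(a,b,c)$, and the sum of $ae''$ is $\operatorname{Wr}(a,b,c)$. This gives the known identity
$$\sum_{\text{cyclic}}\big[a,[[b,c],\xi]\big]=-2\operatorname{Wr}(a,b,c)\,\xi.$$
The left side lies in $\mathfrak g$. Hence $\operatorname{Wr}(a,b,c)\in B$.

Suppose all these Wronskians are constant on a gap. There are three cases.

- Some $\operatorname{Wr}(a,b,c)$ is nonzero. Then Cramer's rule writes every element of $V_\infty$ on the gap as a combination of $a,b,c$ with constant coefficients.
- All of them vanish, but some $[a,b]$ is nonzero on a subinterval. Then every $c\in V_\infty$ solves the regular second order linear equation $\operatorname{Wr}(a,b,c)=0$ there.
- All brackets $[a,b]$ vanish on the gap. Then, on a subinterval where some $a$ is nonzero, every element is a constant multiple of $a$.

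Each case contradicts part 4. So some element of $B$ has a nonzero derivative somewhere in the gap. Since $G$ is transitive on gaps,
$$\text{for each }y\in O\text{ there is a }\beta\in B\text{ with }\beta'(y)\ne0.\tag{8}$$

**Part 6.** For $x,y\in O$, write $x\approx y$ if $\beta(x)=\beta(y)$ for all $\beta\in B$. *If $x\approx y$, then some link maps $x$ to $y$.*

Since $B$ is invariant under $G$, for each $v\in V_\infty$ we have
$$x+sv(x)\approx y+sv(y)\quad\text{for all }s\text{ near zero}.\tag{9}$$
Differentiating gives $\beta'(x)v(x)=\beta'(y)v(y)$ for all $\beta\in B$ and $v\in V_\infty$. By (8), and since $V_\infty$ has no common zero in $O$, there is a $\lambda\ne0$ with
$$v(y)=\lambda v(x)\ \text{ for all }v\in V_\infty,\qquad\beta'(x)=\lambda\beta'(y)\ \text{ for all }\beta\in B.\tag{10}$$
Either equation determines $\lambda$. Taking $v(x)=1$ in (9) gives $x+s\approx y+\lambda s$ for all $s$ near zero.

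Let $I$ and $J$ be the gaps containing $x$ and $y$. Let $D$ be the open interval of $s$ with $x+s\in I$ and $y+\lambda s\in J$. Consider the set of $s\in D$ at which
$$\beta(x+s)=\beta(y+\lambda s)\quad\text{and}\quad\beta'(x+s)=\lambda\beta'(y+\lambda s)\qquad\text{for all }\beta\in B.$$
This set contains zero and is closed in $D$. It is open by the previous paragraph, applied to the pair $(x+s,y+\lambda s)$. So it equals $D$.

By (10) and continuity, $v(y+\lambda s)=\lambda v(x+s)$ for all $v\in V_\infty$ and all $s$ in the closure of $D$. At an endpoint of $D$, one of the two points lies in $\mathcal T$. The other is then a common zero of $V_\infty$, so it lies in $\mathcal T$ too. Thus $A(x+s)=y+\lambda s$ maps $I$ onto $J$. Since $a_0$ is a pointwise limit of elements of $V_\infty$, we have $a_0\circ A=\lambda a_0$. By part 1, $A$ is a link.

**Part 7.** *Conclusion.* Fix a gap $I$ and $f\in C_c^\infty(I)$. Extend $f$ to the class of $I$ by setting $f\circ A=\lambda^2f$ for each link $A$ from $I$, and set it to zero elsewhere. We show that $f'\in V$.

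Every link satisfies $\rho\circ A=|\lambda|\rho$ and $r\circ A=|\lambda|r$. So $f\in S^2$. Also, $\psi=f/r^2$ is bounded and continuous on $O$, and is invariant under links. By part 6, $\psi(x)=\psi(y)$ whenever $x\approx y$.

Let $K_n$ be compact sets increasing to $O$. By the Stone–Weierstrass theorem, some element of $B$ is within $1/n$ of $\psi$ on $K_n$. Compose it with a polynomial that approximates truncation at $\pm\sup|\psi|$ to within $1/n$ on its bounded range. This gives a uniformly bounded sequence $\beta_n\in B$ converging to $\psi$ pointwise on $O$. Since $\beta_n\bar a$ and $\beta_n\bar b$ lie in $\mathfrak g$,
$$f_n=\beta_nr^2=(\beta_n\bar a)\bar a+(\beta_n\bar b)\bar b\in\mathcal P.$$
Moreover, $|f_n|\le C\rho^2$ and $f_n\to f$ pointwise.

To control derivatives, we smooth once more. Let $\chi$ now be a smooth, rotation invariant probability density supported in the unit disc, and let $\kappa$ be its one-dimensional marginal. For small $\eta>0$ and $x\in O$, define
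$$M_\eta\phi(x)=\int\phi\big(x+\eta z_1\bar a(x)+\eta z_2\bar b(x)\big)\chi(z)\,dz=\int\frac{\phi(y)}{\eta r(x)}\,\kappa\Big(\frac{y-x}{\eta r(x)}\Big)\,dy,$$
and set $M_\eta\phi=0$ on $\mathcal T$. By the first formula, (7), and (C), we have $(M_\eta f_n)'\in V$.

For fixed $\eta$, the kernel in the second formula is supported on $|y-x|\le\rho(x)/2$, and its $k$th derivative in $x$ is $O(\rho(x)^{-1-k})$. So the sequence $M_\eta f_n$ is bounded in $S^2$. By dominated convergence, $(M_\eta f_n)'\to(M_\eta f)'$ pointwise. Hence $(M_\eta f)'\in V$ by (C).

Since $f\in S^2$, the first formula shows that $M_\eta f$ stays bounded in $S^2$ as $\eta\to0$, and that $(M_\eta f)'\to f'$ pointwise. So $f'\in V$ by (C).

Thus $V$ contains every element of $V_0$ that vanishes outside the class of $I$ and restricts to an element of $C_c^\infty(I)$. Now let $v\in V_0$ be arbitrary. Contract $v|_I$ toward the midpoint of $I$ and mollify it. This approximates $v|_I$ uniformly by functions in $C_c^\infty(I)$ with zero integral and bounded Lipschitz constants. Extension along links preserves these constants. By (C), the function that equals $v$ on the class of $I$ and zero elsewhere lies in $V$. Finite sums of these functions over distinct classes have norm at most $\|v\|$ and converge pointwise to $v$. So $v\in V$. $\square$

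### B.3 Proofs for Sections 3 and 4

*Proof of theorem 1.* The equivalence of (Q), (S), and (M) with (2)–(4) follows from lemma 1.

(3 ⇒ 2) Equation (2) is (1) with the weights $\mathbb 1_{(t_1,t_2)}$. Equation (3) is (1) with the weights $\mathbb 1_E-|\lambda|^{-1}\mathbb 1_{A(E)}$ for Borel sets $E\subseteq I$. Equation (4) is (1) with the weight $\sum_Ic_I|I|^{-2}(u-u_I)\mathbb 1_I(u)$, whose $L^1$ norm is $\sum_I|c_I|/4$. None of these weights depends on $\pi$.

(2 ⇒ 1) This is immediate.

(1 ⇒ 3) Let the shares be $\pi$ and $\pi+d$, with weights $\mathcal W$ and $\widetilde{\mathcal W}$. Let $V=V(\mathcal W)$ and $\widetilde V=V(\widetilde{\mathcal W})$. By ordinality, both characterizations hold at every marginal.

Let $v\in V$ with $\|v\|\le\frac12$. By lemma 1, $v$ arises at share $\pi$ from a pair in $\mathcal E$. Viewing the same pair at share $\pi+d$ gives
$$-\iota(dv)/d\in\widetilde V.\tag{11}$$
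For arbitrary $v\in V$, apply (11) to $\varepsilon v$, divide by $\varepsilon$, and let $\varepsilon\to0$. By (5) and (C), $v\in\widetilde V$. By symmetry, $V=\widetilde V$. Now (11) shows that proposition 1 applies with $\delta=|d|/4$. So $V_0\subseteq V\subseteq V_1$.

Let $\mathcal T$ be the set of common zeros of $V$, and let $\mathcal A$ be the set of links. Choose one representative gap $I$ from each class. Let $e_I\in V_1$ equal $4\operatorname{dist}(\cdot,\partial I)$ on $I$ and vanish outside the class of $I$. Then $\|e_I\|=4$ and $\mu_I(e_I)=1$.

For $v\in V_1$ we have $|\mu_I(v)|\le\|v\|/4$. So $v-\sum_I\mu_I(v)e_I\in V_0$, where the sum is over representatives. Hence, for $w\in\mathcal W$,
$$\int wv'=\sum_Ic_I(w)\,\mu_I(v),\qquad\text{where }c_I(w)=\int we_I'\ \text{ and }\ \sum_I|c_I(w)|\le4\int|w|.$$
Set $c_J(w)=0$ for all other gaps $J$, and let $\mathcal C=\{(c_I(w)):w\in\mathcal W\}$. Then $V$ consists of those $v\in V_1$ with $\sum_Ic_I\mu_I(v)=0$ for all $(c_I)\in\mathcal C$. By lemma 1, $\mathcal E$ is $(\mathcal T,\mathcal A,\mathcal C)$-independence. $\square$

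*Proof of corollary 1.* Use the triple just constructed. The codimension of $V$ in $\mathcal L$ is at most the number of weights. Evaluations at distinct points of $(0,1)$ are linearly independent on $\mathcal L$. So $\mathcal T$ is finite, and no link joins two different gaps.

Now suppose there is one weight. If $\mathcal T$ contains some $\tau\in(0,1)$, then $V=\{v\in\mathcal L:v(\tau)=0\}$. Otherwise $(0,1)$ is the only gap, and $V$ is either $\mathcal L$ or $\{v\in\mathcal L:\int v=0\}$. $\square$

*Proof of corollary 2.* Use the same triple, and let $v$ be as in lemma 1. If $\mathcal T$ meets $(0,1)$, then $v$ has a zero there. Otherwise the only link is the identity. Since $\mathcal E$ is not vacuous, it then requires $\int_0^1v=0$. So $v$ again has a zero in $(0,1)$. This proves the first claim.

If $p$ is weakly monotonic, then $v$ is convex or concave. Since it vanishes at $0$, at $1$, and at an interior point, it is identically zero. $\square$

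*Proof of corollary 3.* By lemma 1, the set $\mathcal T$ in the statement is the set of common zeros of $V$. The data determine $F_0$ and do not restrict $h$, and $Q_{Y_0\mid X}(q\mid1)=F_0^{-1}(h^{-1}(q))$.

Under (Q), $h$ maps $I$ onto itself. Let $k$ be this map, rescaled to an increasing homeomorphism of $[0,1]$. Then $\mathcal Z$ is the set of attainable values of $k^{-1}(\theta)$. Under (Q) alone every $k$ is attainable. This gives the claims about the outer set.

Next, $m_I=0$ if and only if $\int_0^1k=\frac12$. Given such a $k$, define $h$ on the gaps linked to $I$ by (S), and let it be the identity outside the class of $I$. Then (Q) and (S) hold, and $m_J=0$ for every gap $J$. So $\mathcal E$ holds.

As $k$ ranges over the increasing homeomorphisms with $k(z)=\theta$, its integral ranges over the open interval $\big(\theta(1-z),\,1-z(1-\theta)\big)$. This interval contains $\frac12$ exactly when $z$ lies in the inner set. This gives both claims about the inner set. $\square$

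### B.4 Proof for Appendix A

*Proof of theorem 2.* Let $F=\sum_x\pi_xF_x$ and $H_x=F_x\circ F^{-1}$. Since $p_x=\pi_xH_x'$, the average value constraints say that $H_x-\mathrm{id}\in V(\mathcal W)$ for all $x$.

(⇐) The increasing homeomorphisms that satisfy (Q) and (S) form a convex group $\Gamma$. If $F_x\circ F_0^{-1}\in\Gamma$ for all $x$, then $F\circ F_0^{-1}\in\Gamma$ by convexity, and so $H_x\in\Gamma$ for all $x$. Conversely, if all $H_x$ lie in $\Gamma$, then so does $F_x\circ F_{x'}^{-1}=H_x\circ H_{x'}^{-1}$.

Now $H_x\in\Gamma$ if and only if $v=H_x-\mathrm{id}$ vanishes on $\mathcal T$ and satisfies $v\circ A=\lambda v$ for all $A\in\mathcal A$. As in lemma 1, this is equivalent to (2) and (3) for $(p_x,\pi_x)$.

(⇒) Consider the binary assumption $\{(F_0,F_1):(F_0,F_1,\dots,F_1)\in\mathcal E\}$. It is ordinal. The weights for a share vector $(\pi_x)$ characterize it at share $1-\pi_0$. By the proof of theorem 1, two share vectors with different values of $\pi_0$ give the same space $V(\mathcal W)$. Hence all share vectors give one space $V$, and $V_0\subseteq V\subseteq V_1$. By the first half of this proof, it suffices to show that $V=V_1$.

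Fix a representative gap $I$. Choose $a,b\in V_0$ of norm less than $\frac12$ that vanish outside the class of $I$ and satisfy $\int_Iab'\ne0$. For example, take $b|_I\in C_c^\infty(I)$ nonzero with zero integral, take $a=b'$ on $I$, rescale, and extend both along links.

Identify $\mathcal J$ with $(0,1)$, and let
$$F_0=\mathrm{id}+a,\qquad F_1=\mathrm{id}+b,\qquad F_2=\mathrm{id}-a-b,\qquad F_x=\mathrm{id}\ \text{ for }x>2.$$
At equal shares $F=\mathrm{id}$, so this tuple lies in $\mathcal E$.

Now move a small mass $\varepsilon>0$ from treatment $0$ to treatment $1$. The marginal becomes $F=\mathrm{id}+e$, where $e=\varepsilon(b-a)$. The characterization at the new shares gives $v=F_0\circ F^{-1}-\mathrm{id}\in V$. This function vanishes outside the class of $I$, and
$$\int_Iv=\int_I(a-e)(1+e')=\varepsilon\int_Iab'\ne0.$$
So $e_I-v/\mu_I(v)\in V_0$, and therefore $e_I\in V$. This holds for every class. By (C) and the decomposition in the proof of theorem 1, $V=V_1$. $\square$
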